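# Few and Correct: Exact Asymptotic Crowd Sizes for Reusable One-Coin and Dirichlet Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

A few selected workers often label data as well as a large crowd. We determine how few suffice. Workers are drawn independently from a fixed population, make independent errors, and can be tested and reused. Every answer is paid for, including answers to control questions. The goal is to get all $N$ labels right with probability tending to one as $N\to\infty$.

In the one-coin model, under a condition that limits workers who are almost always wrong, the optimal number of answers per item is an explicit integer $m$, possibly infinite. It can be approached without knowing the population. A fixed committee needs exactly $2m-1$ members. For $\mathrm{Beta}(a,b)$ reliabilities with $a\ge b$ and $a>1$, we get $m=\max\{2,\lfloor b\rfloor+1\}$, whereas order $\log N$ is necessary without selection.

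We also find the exact cost for a family of Dirichlet confusion matrices with $L\ge3$ equally likely classes. For uniformly random matrices it is $L-1/L$, while every fixed committee needs at least $L(L-1)$ members.

## 1 Introduction

Crowdsourced labels are cheap and unreliable, so requesters buy several answers for each item and combine them. The standard theory prices this redundancy at order $\log(1/\varepsilon)$ answers per item for error rate $\varepsilon$. Labeling a whole dataset of $N$ items correctly then takes a crowd of order $\log N$.

Experiments point to much smaller crowds. Mannes et al. (2014) found that about five well-chosen judges are hard to beat. Li and Liu (2015) tested workers on control questions and selected a subset by optimizing an error bound. Their method kept fewer than ten workers in every experiment and often outperformed the full crowd.

This raises a question: how many workers does an optimal selection procedure need, once the cost of finding them is counted? Better workers are rarer and take longer to recognize, but their screening cost is shared by all the items. We resolve this tradeoff as $N\to\infty$, for equally likely labels and an unlimited pool of independent, reusable workers with fixed reliabilities.

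1. For every one-coin population satisfying the lower-tail condition (A) below, the optimal cost per item of recovering all labels is an explicit $m(G)\in\{1,2,\dots,\infty\}$. The smallest committee has $2m(G)-1$ members. No regularity of the upper tail is assumed (Theorem 1).
2. For $\mathrm{Beta}(a,b)$ populations with $a\ge b$ and $a>1$, the optimal error rate at a fixed non-integer budget $K>1$ per item decays as a power of $N$, which we identify. We also determine the best committee size under the fixed-length exam used by Li and Liu (Theorem 2).
3. For Dirichlet confusion matrices with $L\ge3$, diagonal parameter $a\ge\max\{1,b\}$ and off-diagonal parameter $b>1/(L-1)$, we determine the optimal cost. Every fixed committee loses a factor of order $L$ (Theorem 3).

For the $\mathrm{Beta}(2.3,2)$ population simulated by Li and Liu, the answers are seven workers after a fixed-length exam, five after a sequential exam, and three answers per item with adaptive assignment.

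**Related work.** Karger et al. (2014) proved that $\Theta(\log(1/\varepsilon))$ answers per item are necessary and sufficient for worst-case populations of a given quality when workers cannot be reused. They suggested that worker reputation is needed to do better. Khetan and Oh (2016) extended this theory to items of varying difficulty, and Gao et al. (2016) found the exact error exponent of a given crowd. Ho et al. (2013) and Li et al. (2017) assign items adaptively, with costs expressed through the abilities of the available workers. Awasthi et al. (2017) obtain constant overhead in PAC learning when a fixed fraction of the workers is perfect. We assume neither perfect workers nor a hypothesis class.

Screening is related to bandits with infinitely many arms. Dismissal at the first failure appears in Berry et al. (1997), and random-walk tests for finding a good coin appear in Chandrasekaran and Karp (2014). Carpentier and Valko (2015) relate the quality of the best arm one can find to a polynomial tail index. The upper bounds in Theorem 2 combine rates of this kind with voting. Guessing a label and then verifying it goes back to Chernoff (1959). Our contribution is the exact crowd size, with lower bounds against strategies that may mix testing and labeling freely.

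**Outline.** Section 2 defines the problem. Section 3 gives the algorithm and the theorems, and Section 4 gives examples. Sections 5 and 6 discuss the results and conclude. Proofs are in the supplementary material.

## 2 Background and problem setting

There are $N$ items with independent labels $y_j$, uniform on $[L]$. Workers $1,2,\dots$ are recruited in order. Their hidden confusion matrices $P_i$ are drawn independently from a population $G$. Neither $G$ nor $L$ depends on $N$.

On a question of class $y$, worker $i$ answers $z$ with probability $P_i(z\mid y)$. Answers are independent given the matrices and labels (Dawid and Skene, 1979). A worker answers each item at most once. *Control questions* of any chosen class are also available.

In the *one-coin model*, a worker is correct with probability $w$ and otherwise picks a uniformly random wrong label. We write $\eta=1-w$ for the error probability.

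We compare three classes of strategies. All may be randomized and may use any aggregation rule.

- An *adaptive strategy with budget $K$* chooses each worker and question using all earlier answers. It collects at most $KN$ answers, control questions included.
- A *committee of size $K$* is chosen after $O(N)$ adaptively assigned control questions in total. Its $K$ members then answer every item.
- A *fixed-exam committee* is a committee chosen after $M$ candidates each answer $n$ control questions, with $n$ and $M$ set in advance and $nM=O(N)$. This is the protocol of Li and Liu, with the best choice of $n$ and $M$ allowed.

The *error rate* is $\frac1N\sum_j\mathbb P(\hat y_j\ne y_j)$. A sequence of strategies achieves *exact recovery* if $\mathbb P(\hat y_j=y_j\text{ for all }j)\to1$. Let $K^*$, $K_{\rm com}$ and $K_{\rm fix}$ be the infima of the values of $K$ that permit exact recovery in the three classes. All lower bounds below hold even if $G$ is known.

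## 3 Worker selection by sequential screening

For a one-coin population and $0<x<1$, define
$$
F(x)=\mathbb P(\eta\le x),\qquad H(x)=\mathbb E\frac1{\max\{\eta,x\}},\qquad \Lambda(x)=\frac{H(x)}{F(x)},
$$
with $\Lambda(x)=\infty$ if $F(x)=0$. About $1/F(x)$ candidates must be tried to meet one with $\eta\le x$, and a worse candidate takes about $1/\eta$ questions to reject. Thus $\Lambda$ measures the cost of the search. It satisfies
$$
\max\{1/x,\ 1/F(x)\}\le\Lambda(x)\le \frac1{xF(x)}. \tag{1}
$$

Call $F$ *slowly varying* if it is positive for $x>0$ and $F(2x)/F(x)\to1$ as $x\to0$. Define
$$
m(G)=\begin{cases}1&\text{if $F$ is slowly varying},\\[2pt] \min\{m\in\mathbb Z,\ m\ge2:\ x^m\Lambda(x)\to0\text{ as }x\to0\}&\text{otherwise},\end{cases}
$$
where $\min\emptyset=\infty$.

Workers who are almost always wrong are informative too. For the lower bounds we assume that they are rare:
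$$
\mathbb P(w\le x)=O(1/\Lambda(x))\quad\text{as }x\to0. \tag{A}
$$
This holds whenever $w$ is bounded away from zero, for instance when nobody is worse than random guessing. It also holds for $\mathrm{Beta}(a,b)$ with $a\ge b$ and $a>1$.

Our algorithm uses the following **$x$-test**. Ask a worker up to $n_x=\lceil(\log N)^2/x\rceil$ control questions. Dismiss the worker as soon as the number of errors in the first $t$ answers exceeds $2xt$. A worker who is never dismissed passes.

> **Algorithm 1: Screen, then confirm**
>
> **Input:** $N$ items, an integer $m\ge1$, and a slack $\sigma>0$. The budget is $m+\sigma$ per item.
>
> 1. For each integer $\ell$ with $x_\ell=4^{-\ell}N^{-1/m}\in[1/N,1/8]$, give the $x_\ell$-test to fresh workers, one at a time. Stop this level when $2m-1$ have passed or $\lfloor\sigma N/(8(1+\ell^2))\rfloor$ questions have been spent.
> 2. Hire the $2m-1$ workers from the smallest $x_\ell$ that filled its quota.
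> 3. Give each item to the first $m$ hired workers. If they agree, accept their answer. Otherwise ask the other $m-1$ and take the plurality of all answers.
>
> If no level fills its quota, or the budget runs out, guess the remaining labels.

**Theorem 1.** *For every $L\ge2$ and every one-coin population satisfying* (A),
$$
K^*=m(G),\qquad K_{\rm com}=2m(G)-1.
$$
*For every integer $m\ge\max\{2,m(G)\}$ and every $\sigma>0$, Algorithm 1 achieves exact recovery. If $m(G)=1$, budget $1+\sigma$ suffices: dismiss each candidate at the first error, and give all items to the first one who answers $\lfloor\sigma N/2\rfloor$ control questions correctly.*

**Remark.** (i) By (1), under (A) a bounded crowd suffices if and only if $F(x)\ge x^C$ for some constant $C$ and all small $x$.

(ii) A strategy may treat different items differently, so $K^*$ is not an integer by definition. Theorem 3 shows that integrality fails for general confusion matrices.

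(iii) The numbers $m$ and $2m-1$ are the lengths of the repetition codes that detect and correct $m-1$ errors.

The proof rests on the following two bounds for the cost of the search.

**Lemma 1.** *Consider any one-coin population and $0<x\le1/8$.*

*(a) A worker with $\eta>4x$ passes the $x$-test with probability at most $e^{-(\log N)^2/2}$. If $F(x)>0$, the expected number of questions spent until some fresh worker passes is at most*
$$
D(x)=4\Lambda(x)+2n_xF(4x)/F(x).
$$

*(b) Suppose $\Lambda(x)>1/x$. Under any strategy that collects at most $Q$ answers, the expected number of answers from workers with $\eta\le x$ is at most*
$$
Q\left(\frac{4Q}{\Lambda(x)-1/x}+\frac{F(x)}{2x}\right).
$$

The next theorem treats the objective of Li and Liu, which is the error rate under a budget.

**Theorem 2.** *In the one-coin model let $w\sim\mathrm{Beta}(a,b)$ with $a\ge b$ and $a>1$, and put $\beta=\max\{b,1\}$. For fixed $K$, the optimal error rates are as follows.*

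| Strategy class | Optimal error rate |
|---|---|
| Adaptive, non-integer budget $K>1$ | $N^{-\lfloor K\rfloor/\beta+o(1)}$ |
| Committee of size $K$ | $N^{-\lceil K/2\rceil/\beta+o(1)}$ |
| Fixed-exam committee of size $K$ | $N^{-\lceil K/2\rceil/(b+1)+o(1)}$ |

*Algorithm 1 attains the first rate, and the committee it hires attains the second. Moreover,*
$$
K^*=\lfloor\beta\rfloor+1,\qquad K_{\rm com}=2\lfloor\beta\rfloor+1,\qquad K_{\rm fix}=2\lfloor b\rfloor+3.
$$

Li and Liu left selection under richer worker models as a future direction. With general confusion matrices, it can pay to give different items to different workers.

**Theorem 3.** *Let $L\ge3$. Let the rows $P(\cdot\mid y)$ be independent Dirichlet vectors, with parameter $a$ on the diagonal and $b$ elsewhere. Assume $a\ge\max\{1,b\}$ and $B=(L-1)b>1$. Write $B=k+f$ with $k$ an integer and $0<f\le1$, and put $r=\min\{L,\lfloor1/f\rfloor\}$. Then*
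$$
K^*=k+2-\frac rL,\qquad LB\le K_{\rm com}\le2\lfloor LB\rfloor+1.
$$

**Remark.** The optimal strategy, which uses the value of $b$, asks one *router* to propose a label $y$. It then consults *specialists* who almost never answer $y$ wrongly. A specialist needs only $L-1$ tiny matrix entries, while a worker who is excellent on every class needs $L(L-1)$. Specialists are therefore much more common.

## 4 Examples

### 4.1 One-coin populations

| Reliability $w$ | $K^*$ | $K_{\rm com}$ | $K_{\rm fix}$ |
|---|---|---|---|
| $\mathrm{Beta}(2,1/2)$ | 2 | 3 | 3 |
| $\mathrm{Beta}(2,1)$ | 2 | 3 | 5 |
| $\mathrm{Beta}(2.3,2)$ | 3 | 5 | 7 |
| $\mathrm{Beta}(30,3)$ | 4 | 7 | 9 |

The last population has the highest mean reliability, yet it needs the largest crowd as $N\to\infty$.

The rarity of good workers is only part of the cost. Put $x_1=1/2$ and $x_{t+1}=x_t^{7/2}$, and let $\mathbb P(\eta=x_t)$ be proportional to $\sqrt{x_t}$. Then $F(x)\ge cx^{7/4}$, so a pool of $o(N)$ workers can supply three with $\eta=o(N^{-1/2})$. If reliabilities were visible, any budget above two would suffice. However, $\Lambda(x)\asymp x_t^{-9/4}+1/x$ on $[x_{t+1},x_t)$, so $K^*=3$. The extra answer is the price of telling excellent workers from nearly excellent ones.

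### 4.2 Confusion matrices

For uniformly random matrices ($a=b=1$) and $L\ge3$, Theorem 3 gives $K^*=L-1/L$ and $K_{\rm com}\ge L(L-1)$. With four classes, routing costs $3.75$ answers per item, and no committee of fewer than twelve workers achieves exact recovery.

## 5 Discussion

*Is selection what removes the logarithm?* Take a Beta population. Suppose each worker receives a single batch, fixed before any of that worker's answers is seen. The batch size is then independent of $w$, so the sum of $\log(L/\min\{w,\eta\})$ over all answers has expectation $O(KN)$. If $K=o(\log N)$, then with probability tending to one, half of the items have likelihood at least $N^{-1/2}$ under every label. Exact recovery fails by inequality (2) below.

*Are control questions necessary?* Not for exact recovery by Algorithm 1 when $m\ge2$ and $\mathbb Ew>1/L$. A candidate at level $\ell\le\frac14\log_4N$ sees at most $\lceil N^{3/4}\log^2N\rceil$ questions, and every higher level has allowance $O(N/\log^2N)$. Hence $O(N/\log^2N)$ distinct control questions suffice. Label that many items by the plurality of $\lceil\log^{3/2}N\rceil$ fresh workers each, and use them as controls. This costs $o(N)$, and by Hoeffding's inequality all these labels are correct with probability tending to one.

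*What do the theorems leave out?* They are asymptotic, so their agreement with the crowd sizes seen in small experiments is only suggestive. They exclude fatigue, workload limits, correlated errors and intrinsically ambiguous items. Theorem 3 determines $K_{\rm com}$ only within a factor of about two, and it does not cover $L=2$.

## 6 Conclusion

When independent workers can be tested and reused, a bounded crowd can label an arbitrarily large dataset without error, even if no worker is perfect. For one-coin populations satisfying (A), the number $m(G)$ says exactly when this is possible and what it costs. For the Dirichlet populations of Theorem 3, the optimum requires routing items to specialists. A natural next problem is to find the crowd size when items also vary in difficulty.

# Supplementary Material

## Preliminaries: error bounds with the matrices revealed

The *transcript* consists of all questions, all answers and the strategy's randomness. Let $\lambda_j(y)=\prod_iP_i(z_{ij}\mid y)\le1$, where the product is over the workers who answered item $j$ and $z_{ij}$ is the answer of worker $i$.

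Each choice of the strategy is a function of the earlier transcript. Hence, given the transcript and all matrices, the labels are independent and the posterior of $y_j$ is proportional to $\lambda_j$. Let $p_j$ be the posterior error of the best guess. Every strategy satisfies
$$
\text{error rate}\ge\mathbb E\frac1N\sum_jp_j,\qquad \mathbb P(\text{all correct})\le\mathbb E\prod_j(1-p_j). \tag{2}
$$
We use two consequences.

**(P1)** If two labels have $\lambda_j(y)\ge u$, then $p_j\ge u/L$.

**(P2)** Suppose some answer pattern of a committee has likelihood at least $u$ under two labels. Given the exam and the matrices, the $p_j$ are independent with mean at least $u/L$. The conditional error rate is therefore at least $u/L$, and the conditional probability that all labels are correct is at most $e^{-Nu/L}$.

Call a one-coin worker *$x$-extreme* if $\min\{w,\eta\}\le x$.

**Lemma 2.** *Suppose one of the following events has probability at least $p$:*

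*(i) at least $\rho N$ items receive at most $m$ answers, none from an $x$-extreme worker;*

*(ii) the strategy selects a committee of size at most $2m$ with no $x$-extreme member. In this case put $\rho=1$.*

*Let $\kappa=\rho L^{-2m-1}x^m$. Then the error rate is at least $p\kappa$, and some label is wrong with probability at least $p(1-e^{-\kappa N})$.*

*Proof.* Every matrix entry of a non-extreme worker is at least $x/L$. In case (i), each of the specified items has likelihood at least $(x/L)^m$ under every label. Apply (P1) and (2).

In case (ii), split the committee into two groups of size at most $m$. Let each member of the first group give a most likely answer under label 1, and each member of the second a most likely answer under label 2. This pattern has likelihood at least $L^{-m}(x/L)^m$ under both labels. Apply (P2). ∎

## Proof of Lemma 1: the cost of finding a good worker

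**(a)** Let $e_t$ count the errors in the first $t$ answers, and let $\tau\le n_x$ be the length of the test.

Suppose $\eta>4x$. Passing requires $e_{n_x}\le\eta n_x/2$. By the Chernoff bound, this has probability at most $e^{-\eta n_x/8}\le e^{-(\log N)^2/2}$. Also $e_\tau\le2x\tau+1$, so Wald's identity gives $\eta\,\mathbb E_\eta\tau\le2x\,\mathbb E_\eta\tau+1$. Hence $\mathbb E_\eta\tau\le2/\eta$. Averaging over the whole population,
$$
\mathbb E\tau\le2H(x)+n_xF(4x).
$$

Suppose $\eta\le x$. The maximal inequality for the backward martingale $e_t/t$ gives $\mathbb P_\eta(\sup_te_t/t>2x)\le1/2$. So a fresh worker passes with probability at least $F(x)/2$. The expected cost until the first pass is $\mathbb E\tau/\mathbb P(\text{pass})\le D(x)$.

**(b)** We may assume $F(x)>0$. Generate each worker's successive answers from independent $\mathrm{Bernoulli}(\eta)$ error indicators and independent choices of a wrong label. Fix a worker, and condition on all randomness except that worker's $\eta$ and error indicators. The number $\tau\le Q$ of answers the worker gives is then a stopping time of the indicators. The stopping rule does not depend on $\eta$, and $\eta$ still has its population law.

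Let $\eta\le x<\eta'$, and let $s\le1/(2\eta')$ be a nonnegative integer. An indicator sequence of length $s$ with $e$ errors satisfies
$$
\eta'^e(1-\eta')^{s-e}\ge\eta^e(1-s\eta')\ge\tfrac12\eta^e(1-\eta)^{s-e}.
$$
The event $\{\tau>s\}$ depends only on the first $s$ indicators, so
$$
\mathbb P_{\eta'}(\tau>s)\ge\tfrac12\mathbb P_\eta(\tau>s)\ge\tfrac12\mathbb P_\eta\big(\tau>\tfrac1{2x}\big).
$$
There are at least $1/(2\eta')$ such integers $s$. Sum over them, average over $\eta\le x$, and integrate over $\eta'>x$. Since $\mathbb E[1/\eta;\ \eta>x]=F(x)(\Lambda(x)-1/x)$, we obtain
$$
\mathbb E\tau\ge\tfrac14\big(\Lambda(x)-1/x\big)\,\mathbb P\big(\eta\le x,\ \tau>\tfrac1{2x}\big).
$$
Under our conditioning, the event $\{\tau\ge1\}$ is deterministic. Therefore
$$
\mathbb E[\tau;\ \eta\le x]\le Q\,\mathbb P\big(\eta\le x,\ \tau>\tfrac1{2x}\big)+\frac{F(x)}{2x}\mathbf 1\{\tau\ge1\}
\le\left(\frac{4Q}{\Lambda(x)-1/x}+\frac{F(x)}{2x}\right)\mathbb E\tau.
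$$
Remove the conditioning and sum over the workers. ∎

## Proof of Theorem 1: the exact crowd size

**Upper bound for $m\ge2$.** Let $m\ge\max\{2,m(G)\}$. Then $x^m\Lambda(x)\to0$. When $m(G)=1$, this follows from (1), because slow variation gives $F(x)\ge\sqrt x$ for small $x$.

Since $\sum_{\ell\in\mathbb Z}(1+\ell^2)^{-1}<4$, screening uses at most $\sigma N/2$ answers. By Lemma 1(a) and a union bound, except with probability $e^{-\Omega(\log^2N)}$, every worker who passes an $x_\ell$-test has $\eta\le4x_\ell$.

Fix an integer $R\ge1$. By (1), $F(x)\ge x^m$ for small $x$. Hence, for large $N$,
$$
\prod_{\ell=R+1}^{R+3}\frac{F(4x_\ell)}{F(x_\ell)}=\frac{F(x_R)}{F(x_{R+3})}\le4^{m(R+3)}N.
$$
One of these three ratios is $O(N^{1/3})$. At that level, $\Lambda(x_\ell)=o(N)$ and $n_{x_\ell}=O(N^{1/2}\log^2N)$, so $D(x_\ell)=o(N)$. Its allowance is $\Omega(N)$, so by Markov's inequality it fills its quota with probability tending to one. Thus, with probability tending to one, a committee is hired and all its members have $\eta\le x_R$.

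Condition on such a committee. The first $m$ members disagree on an item with probability at most $mx_R=o(1)$. So the extra answers cost at most $\sigma N/2$, except with probability $e^{-\Omega(N)}$.

Step 3 returns a wrong label only if at least $m$ members err. For a given item, this has probability at most
$$
\binom{2m-1}{m}x_R^m\le \frac{4^{m(1-R)}}N.
$$
The limit superior of the failure probability is thus at most $4^{m(1-R)}$. Since $R$ is arbitrary, it is zero. The same bound holds if all $2m-1$ members answer every item.

**Upper bound for $m(G)=1$.** Put $\phi(t)=\mathbb E(1-\eta)^t$. We use two theorems of Karamata (Bingham et al., 1987, Theorem 1.7.1′ and Proposition 1.5.8):

- If the distribution function $U$ of a finite measure on $[0,\infty)$ is slowly varying at zero, its Laplace transform at $t$ is asymptotic to $U(1/t)$ as $t\to\infty$.
- If a bounded monotone function $\phi$ is slowly varying at infinity, then $\sum_{t<n}\phi(t)\sim n\phi(n)$.

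Applied to $-\log(1-\eta)$, the first gives $\phi(t)\sim F(1/t)$. So $\phi$ is slowly varying.

Let $n=\lfloor\sigma N/2\rfloor$. The expected total cost of the dismissed candidates is
$$
\frac1{\phi(n)}\sum_{t=0}^{n-1}\big(\phi(t)-\phi(n)\big)=o(n).
$$
So the exam costs at most $\sigma N$ with probability tending to one. The hired worker answers all $N$ items correctly with probability $\phi(n+N)/\phi(n)\to1$.

**Lower bounds.** For an integer $m\ge1$, consider an adaptive strategy with $K<m+1$, or a committee of size at most $2m$. Either collects at most $Q=\lfloor C_0N\rfloor$ answers for a constant $C_0$, so it uses only the first $Q$ workers. In the adaptive case, put $2\rho=1-K/(m+1)$. At least $2\rho N$ items then receive at most $m$ answers. In the committee case, put $\rho=1$.

*Case 1: $m\ge2$ and $x^m\Lambda(x)\not\to0$.* There are $\delta>0$ and a sequence $x\to0$ along which $\Lambda(x)\ge\delta x^{-m}$. Take $N=\lfloor cx^{-m}\rfloor$ for a small constant $c>0$.

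By (1), an atom at $\eta=0$ would give $\Lambda(x)=O(1/x)$, so there is none. Dominated convergence then gives $xH(x)\to0$. Along our sequence,
$$
\frac{F(x)}x=\frac{H(x)}{x\Lambda(x)}\le\frac{xH(x)}\delta\to0.
$$
By Lemma 1(b), workers with $\eta\le x$ give at most $Q(8C_0c/\delta+o(1))$ answers in expectation. By (A), the probability that one of the first $Q$ workers has $w\le x$ is $O(c)$.

Choose $c$ so small that, eventually, $x$-extreme workers give at most $\rho N/2$ answers in expectation. With probability at least $1/2$, they give fewer than $\rho N$. Lemma 2 therefore applies with $p=1/2$. Since $Nx^m\to c$, the failure probability stays bounded away from zero along these $N$.

*Case 2: $m=1$ and $F$ is not slowly varying.* If $F$ vanishes at some positive point, Case 1 with $m=2$ already applies. Otherwise there are $\delta>0$ and a sequence $x\to0$ with $F(2x)\ge(1+\delta)F(x)$. Take $N=\lfloor c/x\rfloor$ with $c\le1/(4C_0)$, so that $2xQ\le1/2$.

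Given the transcript and the true labels, the workers' error probabilities are independent. Consider a worker with $e$ errors in $t\le Q$ answers. The likelihood $\eta^e(1-\eta)^{t-e}$ is at most $x^e$ on $[0,x]$ and at least $x^e/2$ on $(x,2x]$. So the posterior probability of $\eta>x$ is at least $d=\delta/(2+\delta)$.

In the adaptive case, consider the items with at most one answer. The conditional expected fraction of them that have no answer from a worker with $\eta\le x$ is at least $d$. This fraction is therefore at least $d/2$ with probability at least $d/2$. In the committee case, all members have $\eta>x$ with probability at least $d^2$.

By (A) and (1), the probability that one of the first $Q$ workers has $w\le x$ is $O(Qx)=O(c)$. For small $c$, Lemma 2 applies with $p=d^2/4$, and with $d\rho$ in place of $\rho$ in the adaptive case. Since $Nx\to c$, exact recovery fails.

These cases cover every integer $1\le m<m(G)$. Finally, a budget $K<1$ leaves a constant fraction of the items unanswered. Hence $K^*\ge m(G)$ and $K_{\rm com}\ge2m(G)-1$. ∎

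## Proof of Theorem 2: error rates for Beta populations

Here $F(x)\asymp x^b$ and $\mathbb P(w\le x)\asymp x^a$. Integration gives
$$
\Lambda(x)\asymp\begin{cases}x^{-b}&b>1,\\ x^{-1}\log(1/x)&b=1,\\ x^{-1}&b<1.\end{cases}
$$
So (A) holds, and Theorem 1 gives $K^*$ and $K_{\rm com}$.

After $t$ answers with $e$ errors, the posterior of $\eta$ is $\mathrm{Beta}(b+e,a+t-e)$, which stochastically dominates $\mathrm{Beta}(b,a+t)$. Similarly, the posterior of $w$ dominates $\mathrm{Beta}(a,b+t)$. Integrating these densities gives, for $x\le1/2$,
$$
\mathbb P(\eta\le x\mid t,e)\le C((t+1)x)^b,\qquad \mathbb P(w\le x\mid t,e)\le C((t+1)x)^a. \tag{3}
$$
Below, $m=\lfloor K\rfloor$ for adaptive strategies and $m=\lceil K/2\rceil$ for committees. The constant $\theta>0$ is arbitrarily small.

**First two rates, lower bound.** Take $x=N^{-1/\beta-\theta}$. If $b\ge1$, then with probability tending to one none of the $O(N)$ workers who can be recruited is $x$-extreme.

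If $b<1$, the same union bound excludes $w\le x$, since $a>1$. Conditioning on the transcript and labels and applying (3) shows that workers with $\eta\le x$ give $o(N)$ answers in expectation.

In both cases Lemma 2 applies as in Case 1 above. It gives error rate $\Omega(x^m)$.

**First two rates, upper bound.** Run Algorithm 1, with $\sigma=K-m$ in the adaptive case and $\sigma=1$ for committees. A committee of even size ignores one extra member.

Consider a level $x\asymp N^{-1/\beta+\theta}$. There $D(x)\le N^{1-\theta+o(1)}$, and the allowance is $\Omega(N/\log^2N)$. Divide the allowance into blocks of $\lceil2(2m-1)D(x)\rceil+n_x$ questions. The term $n_x$ covers a test already in progress. By Markov's inequality, each block fills the quota with conditional probability at least $1/2$. The level therefore fails with probability at most $2^{-N^{\theta/2}}$ for large $N$.

The remaining estimates in the proof of Theorem 1 give error rate at most $(16x)^m+e^{-\Omega(\log^2N)}$.

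**Fixed exam, lower bound.** Take $x=cN^{-1/(b+1)}$ with $c$ small. If $n\ge N^{1/(b+1)}$, then $M=O(N^{b/(b+1)})$, and some candidate is $x$-extreme with probability $O(c^b)$. If $n<N^{1/(b+1)}$, then (3) shows that, given the exam, each selected worker is $x$-extreme with probability $O(c^b)$.

For small $c$, Lemma 2(ii) applies with $p=1/2$. The error rate is $\Omega(N^{-m/(b+1)})$, and exact recovery fails if $m\le b+1$.

**Fixed exam, upper bound.** Take
$$
x=N^{-1/(b+1)+\theta},\qquad n=n_x,\qquad M=\lceil x^{-b}\log^2N\rceil,
$$
so that $nM=o(N)$. By Chernoff bounds, except with probability $e^{-\Omega(\log^2N)}$, the following hold. At least $K$ candidates have $\eta\le x$, all of these make at most $2xn$ errors, and every candidate with $\eta>4x$ makes more.

The $K$ best scorers then have $\eta\le4x$. Their plurality errs on an item with probability at most $2^K(4x)^m$. This proves the third rate, and it gives exact recovery when $m>b+1$. The least $K$ with $\lceil K/2\rceil>b+1$ is $2\lfloor b\rfloor+3$. ∎

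## Proof of Theorem 3: routing to specialists

### Lower bounds

Fix a small $\theta>0$ and define
$$
v_i(z)=\frac{b}{(1+\theta)\log N}\sum_y\log\frac1{P_i(z\mid y)}\ \ge0.
$$
For $0<b'<b\le a$, the Dirichlet moment $\mathbb E\prod_{y,z}P(z\mid y)^{-b'}$ is finite. Choose $b'$ with $(1+\theta)b'>b$. Markov's inequality gives $\mathbb P(\sum_zv_i(z)>1)=o(1/N)$. Hence the event $\mathcal E$ that
$$
\sum_zv_i(z)\le1 \tag{4}
$$
for all of the $O(N)$ workers who can be recruited has probability tending to one.

Call a sequence of answers to one item *decisive* if at most one label has likelihood at least $1/N$. In a decisive sequence, at least $L-1$ labels have negative log-likelihood above $\log N$. Therefore
$$
\sum_iv_i(z_i)\ge \frac B{1+\theta}. \tag{5}
$$

**Committees.** Suppose $K<LB$, and choose $\theta$ so that $K/L<B/(1+\theta)$. On $\mathcal E$, each member has an answer $z_i$ with $v_i(z_i)\le1/L$. By (5), this pattern is not decisive. By (P2), the success probability is at most $e^{-1/L}+o(1)$. Thus $K_{\rm com}\ge LB$.

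**Adaptive strategies.** Suppose exact recovery is achieved with budget $K$. Let $U$ count the items whose answers are not decisive. By (P1) and (2), $\mathbb E e^{-U/(LN)}\to1$. Since $U\le N$, it follows that $\mathbb EU=o(N)$.

Write $B/(1+\theta)=k+f'$. Choose $\theta$ so small that $f'>0$ and $\lfloor1/f'\rfloor=\lfloor1/f\rfloor$.

Fix an item $j$. Condition on matrices in $\mathcal E$, on the strategy's randomness, and on the labels and potential answers of all other items and control questions. The treatment of item $j$ is then a deterministic decision tree. Its nodes are workers and its edges are their answers to $j$.

Give the edge for answer $z$ at worker $i$ the weight $v_i(z)$. Give each leaf the product of the weights on its path. By (4) and induction, the leaf weights sum to at most one, as in Kraft's inequality.

By (4) and (5), a decisive leaf has depth at least $k+1$. If its depth is exactly $k+1$, its weight satisfies
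$$
\prod_iv_i(z_i)\ge1-\sum_i\big(1-v_i(z_i)\big)\ge f'.
$$
So there are at most $\lfloor1/f\rfloor$ decisive leaves of depth $k+1$. Each is reached with probability $\frac1L\sum_y\lambda_j(y)\le\frac1L+\frac1N$. Together they have probability at most $r/L+o(1)$, and every other decisive leaf has depth at least $k+2$.

Averaging over $j$, and using $\mathbb EU=o(N)$ and $\mathbb P(\mathcal E)\to1$, gives $K\ge k+2-r/L$.

### Upper bound for committees

Draw the class of each control question uniformly at random. A worker's errors are then independent with probability $\eta=\frac1L\sum_{y\ne z}P(z\mid y)$.

Since $a\ge1$, the joint density of the off-diagonal entries is at most
$$
C\prod_{y\ne z}P(z\mid y)^{b-1}. \tag{6}
$$
It is at least a constant multiple of this product when all these entries are at most $1/(2L)$. Hence $F(x)\asymp x^{LB}$. As $LB>1$, also $\Lambda(x)\asymp x^{-LB}$.

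Put $m_0=\lfloor LB\rfloor+1$. The screening analysis in Theorem 1 shows that, for any slack $\sigma>0$, Algorithm 1 hires $2m_0-1$ workers with $N\eta^{m_0}\to0$ in probability. Their error probabilities on each class are at most $L\eta$. So their plurality is correct on all $N$ items with probability tending to one.

This proves $K_{\rm com}\le2\lfloor LB\rfloor+1$. We call this committee the *reserve*.

### Upper bound for adaptive strategies

Fix a small $\delta\in(0,1/(2L))$. The constants in $O(\delta)$ and $O(\delta^2N)$ below depend only on $a$, $b$ and $L$.

**Roles.** There is one router. Class $y$ has $k$ specialists if $y\le r$, and $k+1$ otherwise. *Team $y$* consists of these specialists, together with the router if $y\le r$. Every team thus has $k+1\ge2$ roles.

For a role in team $y$, call the entries $P(y\mid y')$ with $y'\ne y$ *critical*. Put $\gamma=1/B$ for a specialist and $\gamma=1/(rB)$ for the router. Each role then has exactly $1/(b\gamma)$ critical entries.

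Assign each role the target $q=\delta N^{-\gamma}$ for its critical entries, and $q=\delta$ for its other off-diagonal entries. Since $f\le1/r\le1$,
$$
\prod_{\text{roles in team }y}q(y\mid y')\le\frac{\delta^{k+1}}N\quad(y'\ne y),
\qquad
\prod_{y\ne z}q(z\mid y)^b=\frac{\delta^{LB}}N\quad\text{for each role}. \tag{7}
$$

**Many equivalent designs.** A pool of size $\delta^2N$ meets these particular targets only with small constant probability. We therefore construct many alternative sets of targets.

For each class $y$, fix two distinct labels $y',y''\ne y$. Give one role in team $y$ the exponent $h=-k$, and give the other $k$ roles $h=1$. In *design* $s\in\{1,\dots,s_0\}$, multiply each such role's target $q(y\mid y')$ by $2^{sh}$ and its target $q(y\mid y'')$ by $2^{-sh}$. The number $s_0$ is a constant chosen below. Both products in (7) are unchanged.

The *box* of a role in design $s$ is the set of matrices with every off-diagonal entry in $(q/2,q]$. For a fixed role, the boxes of different designs are disjoint, because $h\ne0$. By (7) and the lower bound on the density, each box has probability at least $c\delta^{LB}/N$ for large $N$. The constant $c$ depends on neither $s$ nor $s_0$.

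**Screening.** Give each role its own batch of $\lfloor\delta^2N\rfloor$ fresh candidates.

Stage one has at most $\lceil N^\gamma/\log N\rceil$ rounds, each with one control question of every class. Dismiss a candidate as soon as an answer falls on a critical entry. By (6), the probability of surviving $t$ rounds is at most
$$
\mathbb E\exp\Big(-t\sum_{\text{critical}}P(z\mid y)\Big)\le Ct^{-1/\gamma}.
$$
Since $1/\gamma\ge B>1$, this stage costs $O(\delta^2N)$ in expectation. The expected number of survivors is $O((\log N)^{1/\gamma})$.

In stage two, give each survivor $\lceil N^\gamma\log^2N\rceil$ new control questions of each class. This costs $o(N)$ in expectation, because $\gamma<1$. A survivor *qualifies* for design $s$ if every off-diagonal frequency in this stage is at most twice its target.

For fixed $\delta$ and $s_0$, every target times the sample size is $\Omega(\log^2N)$. By Chernoff bounds and a union bound, with probability tending to one every candidate who qualifies for a design has all off-diagonal entries at most four times that design's targets. Conversely, a candidate in a box survives stage one with probability $1-O(1/\log N)$, and then qualifies for that design with probability $1-o(1)$.

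**Some design is filled.** For a given role, consider the event that its batch contains a candidate who lies in box $s$ and qualifies for design $s$. For large $N$, this event has probability at least some $p_\delta>0$ that depends on neither $s$ nor $s_0$.

For two different designs these events are nonpositively correlated. Indeed, the corresponding single-candidate events are disjoint. If their probabilities are $u$ and $u'$ and the batch has size $M$, then $(1-u-u')^M\le(1-u)^M(1-u')^M$.

Let $J$ be the number of roles, and let $X$ count the designs for which all $J$ events occur. The batches are independent, so
$$
\mathbb EX\ge s_0p_\delta^J,\qquad \operatorname{Var}X\le\mathbb EX.
$$
Choose $s_0\ge1/(\delta p_\delta^J)$. Chebyshev's inequality gives $\mathbb P(X=0)\le\delta$.

Choose any design for which every role has a qualified candidate, and hire one for each role. Also hire the reserve, using slack $\delta$. By Markov's inequality, with probability $1-O(\delta)-o(1)$ all hiring succeeds at a total cost of at most $2\delta N$.

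**Labeling.** Give each item to the router. If the router answers $y$, ask the specialists of class $y$. Accept $y$ if all of them confirm it, and otherwise use the plurality of the reserve.

A wrong label $y$ is accepted without the reserve only if all of team $y$ answers $y$. By (7), the expected number of such errors over all items is at most $L(4\delta)^{k+1}$. The reserve makes no error with probability tending to one.

Every off-diagonal entry of the router and the specialists is at most $4\delta$. So with probability $1-O(\delta)$, the router and the specialists of the true class all answer a given item correctly. The item then costs $k+1$ if $y_j\le r$, and $k+2$ otherwise. No item costs more than $k+2m_0+1$. Given the hired workers the costs are independent, so with probability tending to one their total is at most
$$
\big(k+2-r/L+O(\delta)\big)N.
$$

Fix $K>k+2-r/L$, and stop and guess if hiring fails or the budget $KN$ is reached. For every small $\delta$, the limit superior of the failure probability is $O(\delta)$. Letting $\delta$ tend to zero slowly enough with $N$ gives exact recovery. Hence $K^*=k+2-r/L$. ∎
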